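# Drifting Bandits with Knapsacks: The Optimal Competitive Ratio under Local Variation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Cheung (2024) obtain a competitive ratio of $O(\log\rho)$ against a dynamic benchmark for piecewise-stationary bandits with knapsacks. Here all mean outcomes lie in $[\eta_{\min},\eta_{\max}]$ and $\rho=\eta_{\max}/\eta_{\min}$. We determine how far such a guarantee extends when the means may move in every round, subject only to a total drift of $V$. Consider one resource, $K$ arms, budget $B$, horizon $T$ and noise amplitude $\sigma$, and put $Z=KVT/B^2$. We prove that the optimal competitive ratio is, up to absolute constants,
$$1+\ln\rho+\min\Big\{\rho^2,\ \max\big\{(\sigma\rho^2Z)^{1/3},\ ((\sigma+\eta_{\max})\rho Z)^{1/2}\big\}\Big\}.$$
The result concerns expected reward, known parameters and instances fixed in advance. It holds when $B\ge4$, the horizon is long ($T\ge\rho^2B/\eta_{\min}$) and $V$ is not too small ($V\ge8\rho\eta_{\max}$ suffices). In this regime, the budget needed for a logarithmic ratio scales as $\sqrt{KVT}$, and noise alone can raise the optimal ratio from logarithmic to polynomial in $\rho$.

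## 1 Introduction

In bandits with knapsacks (Bwk), introduced by Badanidiyuru et al. (2018), every pull of an arm yields a reward and uses part of a finite budget. The decision maker (DM) may skip a round, but then learns nothing. In a changing environment the budget therefore has two uses: it pays for good opportunities, and it pays for finding out when they occur.

For adversarial Bwk, Immorlica et al. (2019) and Kesselheim and Singla (2020) obtain logarithmic competitive ratios against the best fixed distribution over arms. Castiglioni et al. (2022) and Fikioris and Tardos (2023) also use static benchmarks. Against a dynamic benchmark, Immorlica et al. (2019) prove a lower bound of order $T/B^2$. If outcomes are revealed before each decision, bounded reward-to-consumption ratios suffice for a logarithmic ratio (Zhou et al., 2008).

A second line of work limits how much the means move. Besbes et al. (2014) show that a local variation of $V$ leads to regret of order $(KV)^{1/3}T^{2/3}$ without a budget. Liu et al. (2022) show that sublinear regret in Bwk also needs a bound on the global variation, which measures the distance of the means from their time average. Zhang and Cheung (2024), the work closest to ours, remove that bound by accepting a ratio of $O(\log\rho)$. In exchange, they need the means to be exactly constant on a limited number of pieces. We ask what can be achieved with neither restriction.

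**Our contributions.** All results are for one resource and under Assumption 2.1.

- On **lower bounds** (Section 4.4), we show that the ratio deteriorates as a cube root of $Z$ while opportunities can hide in the noise, and as a square root afterwards. The hard instances are themselves piecewise stationary.
- On **algorithm design** (Sections 3.1 and 4.1), we let each arm pay for its pulls out of its own rewards. The algorithm has no sliding windows and no tests of fixed length.
- On **performance guarantee** (Section 4.2), we match the lower bound up to an absolute constant, with no additive regret term and no extra logarithm.

## 2 Model

### 2.1 Problem formulation

**Problem dynamics.** There are $K$ arms and a null arm whose outcomes are zero. Pulling arm $a$ in round $t\le T$ produces and reveals a reward and a consumption $(R_t(a),C_t(a))\in[0,1]^2$. Their laws are fixed in advance, and different rounds are independent. Total consumption must never exceed $B$.

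The means $r_t(a),c_t(a)$ lie in $[\eta_{\min},\eta_{\max}]\subset(0,1]$. Each outcome is within $\sigma\in[0,1]$ of its mean. Thus $\sigma=1$ is the stochastic outcome model of Zhang and Cheung (2024), and $\sigma=0$ gives deterministic outcomes with bandit feedback. The only restriction on change is
$$\sum_{t=1}^{T-1}d_t\le V,\qquad d_t=\max_a|r_{t+1}(a)-r_t(a)|+\max_a|c_{t+1}(a)-c_t(a)|.$$
The DM knows $K,B,T,V,\sigma,\eta_{\min},\eta_{\max}$.

**Goal and benchmark.** We use the dynamic fluid benchmark
$$G=\max\Big\{\sum_{t,a}r_t(a)x_t(a):\ \sum_{t,a}c_t(a)x_t(a)\le B,\ \ \sum_ax_t(a)\le1\ \ \forall t,\ \ x\ge0\Big\}.$$
Let REW be an algorithm's total reward. Its pull probabilities are feasible above, so $\mathbb E[\mathrm{REW}]\le G\le\rho B$. We study
$$\mathrm{CR}^*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ G/\mathbb E[\mathrm{REW}],$$
where algorithms may be randomized. With $\Lambda=1+\ln\rho$ and $Z=KVT/B^2$, define
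$$\Phi_3=(\sigma\rho^2Z)^{1/3},\qquad\Phi_2=((\sigma+\eta_{\max})\rho Z)^{1/2},\qquad\Phi=\Lambda+\min\{\rho^2,\max\{\Phi_3,\Phi_2\}\}.$$

### 2.2 Assumptions, limitations and discussions

**Assumption 2.1.** $B\ge2(\sigma+\eta_{\max})$, $\ T\ge\rho^2B/\eta_{\min}$, and $V\ge4\eta_{\max}\max\{1,\Phi/\rho\}$.

The second condition says that the resource is scarce. For a fixed value range, it eventually holds whenever $B=o(T)$. The third always holds if $V\ge8\rho\eta_{\max}$, and it reduces to $V\ge4\eta_{\max}$ when $\Phi\le\rho$. We do not determine $\mathrm{CR}^*$ outside this regime. Our constants are large and have not been optimized.

### 2.3 High-level idea

**Where the cube root comes from.** Suppose that arms usually have means $(\eta_{\min},\eta_{\max})$, so the whole budget buys a reward of $B/\rho$. To force a ratio $\kappa$, the adversary inserts short bursts of mean reward $h=\kappa\eta_{\min}$ and total value $\kappa B/\rho$.

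The drift pays for about $V/h$ bursts, each of length about $\kappa B/(\rho V)$. The DM can afford to sample each arm at rate $B/(\eta_{\max}KT)$, and a sample exposes a burst with probability about $h/\sigma$. A burst is therefore noticed with probability about $\kappa^2/(\sigma\rho^2Z)$. This equals $1/\kappa$ at $\kappa=\Phi_3$.

**Algorithm design.** A matching algorithm must earn a share of bursts that it will usually miss. We give each arm rare random grants of resource, and we credit its rewards back to it at an exchange rate $\lambda$. An unprofitable arm soon runs out of credit, while a profitable arm has a chance of remaining solvent throughout its burst. A bandit subroutine divides the rounds among the arms.

The credit follows the CUSUM recursion of Page (1954), and we analyze it by the classical exponential-martingale bound on ruin. The subroutine uses the square-root potential of Audibert and Bubeck (2009), on a truncated simplex as in Herbster and Warmuth (2001). Guessing a scale at random is standard; see Immorlica et al. (2019).

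**Normalization.** Dividing all outcomes and $B,V,\sigma,\eta_{\min},\eta_{\max}$ by a common number preserves $\Phi$ and Assumption 2.1. For the upper bound we may thus assume $\sigma+\eta_{\max}=1$. Outcomes still lie in $[0,1]$, and $B\ge2$.

## 3 Warm-up: Fixed-price setting

### 3.1 Self-FINancing (SFIN) algorithm

Let $\mathcal P$ be the set of distributions on the $K$ arms that give every arm probability at least $1/(2K)$. Define
$$D(z,p)=\sqrt{8K}\sum_a\frac{(\sqrt{z(a)}-\sqrt{p(a)})^2}{\sqrt{p(a)}}.$$

**Algorithm 1: SFIN($\lambda$).** Set $\gamma=B/(16KT)$, let $p_1$ be uniform, and set every balance $w(a)$ to $0$. In each round $t$:

1. If the consumption so far exceeds $B-1$, play the null arm from now on.
2. Independently for each arm, with probability $\gamma$, add a *grant* of $1$ to $w(a)$. Then call $a$ *open* if $w(a)>0$.
3. Draw $A_t\sim p_t$. If $A_t$ is not open, play the null arm and set $g_t=0$. Otherwise pull it, set $g_t=R_t(A_t)$, and update
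$$w(A_t)\leftarrow\max\{0,\ w(A_t)+R_t(A_t)/\lambda-C_t(A_t)\}.$$
4. Set $\hat g_t(a)=g_t\mathbf 1(A_t=a)/p_t(a)$ and $p_{t+1}=\arg\max_{p\in\mathcal P}\{\langle\hat g_t,p\rangle-D(p,p_t)\}$.

Line 1 enforces the budget with certainty.

### 3.2 Performance guarantee of SFIN

Put
$$\theta=G/B,\qquad\lambda^+=\max\{1,\lambda\},\qquad s=\tfrac18\min\{1,\lambda/\sigma\},$$
with $s=1/8$ if $\sigma=0$. Define
$$q=\min\Big\{1,\ \frac{s\theta}{4352\,\lambda^+Z},\ \frac{s\lambda V}{64\,\eta_{\max}Z}\Big\}.\tag{1}$$

**Theorem 3.1.** *Under Assumption 2.1 and the normalization, suppose that $B\ge4$, $\ 4/B\le\lambda\le\theta/32$ and $q\ge70/\rho^2$. Then SFIN($\lambda$) satisfies*
$$\frac{\mathbb E[\mathrm{REW}]}{G}\ge\min\Big\{\frac{\lambda}{8\theta},\ \frac q{10240}\Big\}-e^{-B/48}.$$

### 3.3 Analysis

The *virtual run* is Algorithm 1 without Line 1. Let $S$ be its total reward and $S_I$ its reward during an interval $I$. Put $U=\lambda B/2$, so that $2\le U\le G$.

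A *stretch* is a triple $(I,a,h)$ with $h\ge\eta_{\min}/2$ and
$$r_t(a)\ge h\ge4\lambda c_t(a)\qquad\text{for all }t\in I.$$
Its *value* is $h|I|$, and we write $q_I=\min\{1,\gamma s|I|\}$. The following claims hold under the hypotheses of Theorem 3.1. They are proved in Appendices C.1–C.3.

**Claim 1.** The instance contains stretches with disjoint intervals and total value at least $G/16$, each of which has value at most $U$ and $q_I\ge q$.

**Claim 2.** Consider a stretch with value $v\le U$ and $q_I\ge70/\rho^2$. Conditionally on any history before $I$, we have $\mathbb E\min\{U/2,S_I\}\ge q_Iv/320$.

**Claim 3.** $\mathbb E[\mathrm{REW}]\ge\mathbb E\min\{U,S\}-Ue^{-B/48}$.

*Proof of Theorem 3.1.* If $\Pr(S\ge U/2)\ge1/2$, then $\mathbb E\min\{U,S\}\ge U/4=G\lambda/(8\theta)$.

Otherwise, each stretch of Claim 1 begins with cumulative reward below $U/2$ with probability at least $1/2$. On that event, the cumulative reward truncated at $U$ grows by at least $\min\{U/2,S_I\}$ during $I$. Claim 2 then gives
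$$\mathbb E\min\{U,S\}\ge\frac12\cdot\frac q{320}\cdot\frac G{16}.$$
In both cases, Claim 3 and $U\le G$ finish the proof. $\square$

## 4 Unknown-price setting

### 4.1 Self-FINancing with a random price (SFIN-RP) algorithm

A suitable price depends on the unknown $\theta$. A uniform guess among the $O(\Lambda)$ scales is right with probability only about $1/\Lambda$. We put extra weight on low prices, where Theorem 3.1 has the least slack.

The *baseline* policy pulls arm 1 as long as the consumption so far is at most $B-1$. Define
$$\theta_0=\Phi/\rho,\qquad\lambda_i=2^i\min\{1,\theta_0\},\qquad\pi_i=\frac{2^{-i}}8+\frac1{12\Lambda}.$$

**Algorithm 2: SFIN-RP.**

1. If $\Phi>10^{-7}\rho^2$, run the baseline.
2. Otherwise, run SFIN($\lambda_i$) with probability $\pi_i$, for $i=0,\dots,\lceil2\log_2\rho\rceil$. With the remaining probability, run the baseline.

There are at most $3\Lambda$ indices, so the baseline has probability at least $1/2$.

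### 4.2 Performance guarantee of SFIN-RP

**Theorem 4.1.** *Under Assumption 2.1, SFIN-RP satisfies $\mathbb E[\mathrm{REW}]\ge G/(10^{10}\Phi)$ on every instance.*

*Remark 4.2 (Less prior knowledge).* The proof is unchanged if the process ends at an unknown round between $B/\eta_{\max}$ and $T$, fixed in advance, with $G$ computed on the actual horizon.

If $V$ is unknown, run the baseline with probability $1/2$, and otherwise use a uniformly random power of two in $[1/\rho,\rho]$ as the price. This gives a ratio of $O(\Lambda\Phi)$. To see this, round $\Phi$ up in the proof below so that $\theta_0$ is a power of two. The proof needs only $V\ge\eta_{\max}\max\{1,\theta_0\}$, which still holds.

### 4.3 Analysis

*Proof of Theorem 4.1.* By Lemma B.1, the baseline earns at least $B/(4\rho)=G/(4\rho\theta)$. Since $\theta\le\rho$, this settles the case $\Phi>10^{-7}\rho^2$. It also settles the case $\theta<32\theta_0$. Assume from now on that neither case occurs.

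Then $\Phi\ge\max\{\Phi_2,\Phi_3\}$, which says that $Z\le\Phi\theta_0$ and $\sigma Z\le\Phi\theta_0^2$. As $\sigma\le1$, at every price $\lambda_i$ we have
$$s/Z\ge1/(8\Phi\theta_0).\tag{2}$$
Assumption 2.1 gives $Z\ge(V/\eta_{\max})\rho^3/B\ge\theta_0\rho^3/B$. Therefore $B\ge\rho^3/\Phi\ge10^7\rho$. In particular, $\lambda_iB\ge B/\rho\ge4$ and $e^{-B/48}\le10^{-10}/\Phi$.

Put $m_i=\min\{2^i,\Lambda\}$, and let $i\ge0$ be the largest integer with
$$\lambda_i\le\theta/32\qquad\text{and}\qquad\theta\ge\theta_0\lambda_i^+m_i.\tag{3}$$
The index $0$ qualifies. Also $2^i\le\rho^2$, so $i$ is among the indices of Algorithm 2.

**Bounding $q$.** By (2) and (3), the second term in (1) is at least $m_i/(34816\,\Phi)$. We also have $\lambda_iV/\eta_{\max}\ge2^i\theta_0$, so the third term is at least $2^i/(512\,\Phi)$. Since $m_i\le\Phi$,
$$q\ge\frac{m_i}{34816\,\Phi}\ge\frac{70}{\rho^2}.$$

**Bounding $\lambda_i/\theta$.** Condition (3) fails at $i+1$. If its first part fails, then $\lambda_i/\theta>1/64$. Otherwise its first part holds and $\theta<\theta_0\lambda_{i+1}^+m_{i+1}$.

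In the latter case, $\lambda_{i+1}\le1$ would imply $\lambda_0=\theta_0$ and hence $\theta<\lambda_{i+1}$, a contradiction. So $\theta<2\theta_0\lambda_i\Lambda$. Using $\Lambda^2\le2\rho$, we get
$$\frac{\lambda_i}{\theta}>\frac{\rho}{2\Phi\Lambda}\ge\frac{\Lambda}{4\Phi}.$$
In both cases, $\lambda_i/\theta\ge m_i/(64\Phi)$.

By Theorem 3.1, SFIN($\lambda_i$) earns at least $m_iG/(4\cdot10^8\,\Phi)$. It is selected with probability $\pi_i\ge1/(12m_i)$, which proves the theorem. $\square$

### 4.4 A lower bound on competitive ratio

The next theorem, proved in Appendix C.4, shows that no term of $\Phi$ can be improved. We no longer use the normalization.

**Theorem 4.3.** *Suppose that Assumption 2.1 holds and $\rho\ge144$. For every algorithm there is a piecewise-stationary instance, with drift at most $V$, on which $\mathbb E[\mathrm{REW}]\le208\,G/\Phi$.*

For $\rho<144$, the quantity $\Phi$ is bounded by an absolute constant and $\mathrm{CR}^*\ge1$. Together, the two theorems give our main conclusion.

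**Corollary 4.4.** *Under Assumption 2.1, $\mathrm{CR}^*=\Theta(\Phi)$ with absolute constants. In particular, for $\Lambda\le\kappa\le\rho^2$, let*
$$B^*(\kappa)=\sqrt{KVT}\cdot\max\Big\{\frac{\rho\sqrt\sigma}{\kappa^{3/2}},\ \frac{\sqrt{(\sigma+\eta_{\max})\rho}}{\kappa}\Big\}.$$
*Then $B\ge B^*(\kappa)$ implies $\mathrm{CR}^*=O(\kappa)$, and $B\le B^*(\kappa)$ implies $\mathrm{CR}^*=\Omega(\kappa)$.*

Within this regime and as $\rho\to\infty$, the budget that is necessary and sufficient for a ratio of $O(\log\rho)$ therefore has order
$$\frac{\rho\sqrt{KVT}}{\Lambda^{3/2}}\quad\text{if }\sigma=1,\qquad\qquad\frac{\sqrt{\eta_{\max}\rho KVT}}{\Lambda}\quad\text{if }\sigma=0.$$

*Remark 4.5 (The cost of noise).* Take $\eta_{\max}=1$ and $Z=\Lambda^2/\rho$, under Assumption 2.1. The optimal ratio is $\Theta(\Lambda)$ for $\sigma=0$ and $\Theta(\rho^{1/3}\Lambda^{2/3})$ for $\sigma=1$. The admissible mean sequences are the same in both cases.

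## A Comparing our bounds with existing literature

### A.1 Comparing with piecewise-stationary Bwk

For a known number $L$ of pieces, Zhang and Cheung (2024, Remark 4.3) require both the budget and the optimum to be $\tilde\Omega(\sqrt{LKNT})$. Their sample size $N$ is about $1/\eta_{\min}$ with noise and is $1$ without noise.

A drifting instance has about $V/\eta_{\min}$ approximately stationary pieces. Substituting this number for $L$ suggests budgets of $\sqrt{KVT}/\eta_{\min}$ with noise and $\sqrt{KVT/\eta_{\min}}$ without. The substitution is only heuristic, since their proof uses exact stationarity. For $\eta_{\max}=1$, Corollary 4.4 shows that these are the right thresholds for a purely multiplicative logarithmic guarantee, up to powers of $\Lambda$. In particular, no algorithm can avoid the factor $\sqrt N$ under drift.

Their theorem does not follow from ours. It holds with high probability, needs no bound on $T$, and can depend better on $\rho$ when there are few pieces.

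### A.2 Comparing with regret bounds under drift

The bound of Liu et al. (2022) contains a term of order $(KV)^{1/3}T^{2/3}$ in addition to the global variation. Since $G\le\rho B$, it is uninformative for $B=o(T^{2/3})$ when the other parameters are fixed. Corollary 4.4 gives a logarithmic ratio at $B$ of order $\sqrt T$.

Li and Li (2025) study drift with a limited number of observations. In their model, unobserved pulls are free and still earn reward.

### A.3 Comparing with earlier lower bounds

Hiding a valuable interval is the idea behind the $T/B^2$ bound of Immorlica et al. (2019). Drawing a fresh hidden arm in each epoch follows Besbes et al. (2014). Our construction combines these ideas and tunes the burst height against the noise. The $\Omega(\Lambda)$ term is known (Zhang and Cheung, 2024, Theorem 4.5). We include its short proof to check that it fits within our drift allowance.

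## B Auxiliary results

Both lemmas use the normalization.

**Lemma B.1.** *The baseline earns at least $B/(4\rho)$ in expectation.*

*Proof.* Let $n$ be its number of pulls and $C$ its total consumption. Either $C>B-1$, or $n=T$ and $\eta_{\max}n\ge B$. Hence $C+\eta_{\max}n\ge B/2$. As $\mathbb EC\le\eta_{\max}\mathbb En$, we get $\mathbb En\ge B/(4\eta_{\max})$. Each pull has mean reward at least $\eta_{\min}$. $\square$

**Lemma B.2.** *On every path of the virtual run, for every arm $a$ and interval $I$,*
$$\sum_{t\in I}\hat g_t(a)\le4\sum_{t\in I}g_t+14K.$$

*Proof.* The function $D$ is the Bregman divergence of $p\mapsto-2\sqrt{8K}\sum_a\sqrt{p(a)}$. For $z\in\mathcal P$, optimality in Line 4 and the three-point identity give
$$\langle\hat g_t,z\rangle\le D(z,p_t)-D(z,p_{t+1})+\big[\langle\hat g_t,p_{t+1}\rangle-D(p_{t+1},p_t)\big].$$
Let $y=\sqrt{p_{t+1}(A_t)/p_t(A_t)}$. Since $\sqrt{8Kp_t(A_t)}\ge2\ge2g_t$, the bracket is at most $g_t(y^2-2(y-1)^2)\le2g_t$.

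For all $z,p\in\mathcal P$, we have $0\le D(z,p)\le\sqrt{8K}(\sqrt{2K}+\sqrt K)\le7K$. Take $z$ to be the average of the point mass at $a$ and the uniform distribution. Then $\langle\hat g_t,z\rangle\ge\hat g_t(a)/2$, and summing over $I$ proves the lemma. $\square$

## C Proofs

### C.1 Proof of Claim 1

Let $f_t$ be the largest $r_t(a)$ among arms with $r_t(a)\ge\theta c_t(a)/2$, or $0$ if there is no such arm. The other pairs $(t,a)$ contribute at most $\theta B/2=G/2$ to an optimal fluid solution. Hence $\sum_tf_t\ge G/2$.

**Construction.** Take the earliest uncovered round $t_0$ with $f:=f_{t_0}>0$, and an arm $a$ attaining $f_{t_0}$. Let $I$ be the longest interval starting at $t_0$ in which every round $t$ satisfies
$$\sum_{j=t_0}^{t-1}d_j\le\frac f{16\lambda^+}\qquad\text{and}\qquad f_t\le2f.\tag{4}$$
Put $h=f/2$. For $t\in I$ we have $r_t(a)\ge h$ and, because $\theta\ge32\lambda$,
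$$c_t(a)\le\frac{2f}\theta+\frac f{16\lambda}\le\frac h{4\lambda}.$$
So $(I,a,h)$ is a stretch. Repeat until every round with $f_t>0$ is covered. By (4), the total value is at least $\frac14\sum_tf_t\ge G/8$.

**The sum of the heights.** Call a stretch *terminal* if it ends at the horizon, or if the first condition of (4) fails in the next round. The drift increments charged to different stretches are disjoint. So the numbers $f$ of the terminal stretches sum to at most $16\lambda^+V+\eta_{\max}\le17\lambda^+V$.

Any other stretch is followed immediately by one whose $f$ is more than twice as large. Summing geometric series, the numbers $f$ of all stretches total at most $34\lambda^+V$. Thus $\sum h\le17\lambda^+V$.

**Adjusting the lengths.** Discard the stretches shorter than $G/(272\lambda^+V)$. This loses value at most $G/16$. Let $H=\lceil U/\eta_{\max}\rceil$, and cut each stretch longer than $H$ into parts with lengths in $[H/2,H]$.

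As $h\le\eta_{\max}/2$ and $U\ge2$, every value is now at most $U$. Every length is at least
$$\min\Big\{\frac G{272\lambda^+V},\ \frac U{2\eta_{\max}}\Big\}.$$
Multiplying by $\gamma s$ gives the last two terms of (1), so $q_I\ge q$. $\square$

### C.2 Proof of Claim 2

All expectations are conditional on the history before $I$. Write $\ell=|I|$.

**Step 1: a moment bound.** Let $(R,C)$ be the outcome of $a$ in a round of $I$, with means $r\ge4\lambda c$. Since $R\in[0,r+\sigma]$, convexity and $1-e^{-y}\ge\frac12\min\{1,y\}$ give
$$\mathbb Ee^{-sR/\lambda}\le1-\frac12\min\Big\{\frac r{r+\sigma},\frac{sr}\lambda\Big\}.$$
The minimum is at least $4sc$. Indeed, $4sc\le sr/\lambda$, and
$$4sc(r+\sigma)\le\frac r2+\frac r\lambda\,s\sigma\le r.$$
Also $\mathbb E[e^{sC}-1]\le2sc$. The inequality $e^{y-x}\le e^{-x}+e^y-1$ for $x,y\ge0$ now yields
$$\mathbb Ee^{-s(R/\lambda-C)}\le1,\tag{5}$$
whatever the dependence between $R$ and $C$.

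**Step 2: the arm stays open.** Let $I'$ and $I''$ be the first and the last $\lceil\ell/2\rceil$ rounds of $I$. Let $\tau$ be the first round of $I'$ in which $a$ receives a grant, with $\tau=\infty$ if there is none. Let $E$ be the event that $\tau<\infty$ and $a$ is open in every round of $I''$.

Define $Y=1$ until the grant at $\tau$, and $Y=e^{-sw(a)}$ afterwards. Freeze $Y$ if $a$ is not open after Line 2 of a round in $I''$. All grant steps of $I'$ precede any freezing, and outside $E$ the final value of $Y$ is $1$.

By (5), pulls do not increase $Y$ in conditional expectation, since truncating the balance at zero only lowers $Y$. Grants never increase $Y$, and a grant in $I'$ multiplies it by at most $e^{-s}$. Therefore
$$\Pr(E^c)\le\big(1-\gamma(1-e^{-s})\big)^{|I'|}\le e^{-\gamma s\ell/4}.$$
It follows that
$$\Pr(E)\ge q_I/5.\tag{6}$$
A union bound also gives $\Pr(\tau<\infty)\le\min\{1,\gamma\ell\}\le q_I/s$.

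**Step 3: collecting the reward.** If $\Pr(S_I\ge U/2)\ge q_I/10$, the claim follows from $v\le U$. Otherwise, (6) gives $\Pr(E\cap\{S_I<U/2\})\ge q_I/10$.

Let $\zeta$ be the round in which the reward collected within $I$ first reaches $U/2$, or the last round of $I$ if it never does. The indicator $\chi_t=\mathbf 1(\tau\le t\le\zeta)$ is determined before $A_t$ is drawn. Hence
$$\mathbb E\sum_{t\in I}\chi_t\hat g_t(a)=\mathbb E\sum_{t\in I}\chi_t\,r_t(a)\,\mathbf 1(a\text{ open at }t)\ge\frac{q_I}{10}\cdot\frac v2.$$
On the other hand, $\sum_t\chi_tg_t\le\min\{S_I,U/2+1\}\le2\min\{S_I,U/2\}$. Applying Lemma B.2 to $[\tau,\zeta]$ whenever this interval is nonempty gives
$$\frac{q_Iv}{20}\le8\,\mathbb E\min\{S_I,U/2\}+\frac{14Kq_I}s.\tag{7}$$
Finally, the horizon condition in Assumption 2.1 gives
$$sv\ge\frac{\eta_{\min}s\ell}2\ge\frac{\eta_{\min}q_I}{2\gamma}\ge8K\rho^2q_I\ge560K.$$
So the last term of (7) is at most $q_Iv/40$, and the claim follows. $\square$

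### C.3 Proof of Claim 3

Let $\Gamma$ be the number of grants in the virtual run. Each truncation in Line 3 forgives at most one unit and closes an arm. Only a grant can open an arm, so at most $\Gamma$ units are forgiven. Since balances are nonnegative, at all times
$$\text{consumption so far}\le2\Gamma+(\text{reward so far})/\lambda.$$

The real and virtual runs agree until Line 1 stops the real one. If this happens and $\Gamma\le B/8$, the reward already collected is at least $\lambda(B-1-B/4)\ge U$. Thus $\mathrm{REW}\ge\min\{U,S\}$ whenever $\Gamma\le B/8$.

The variable $\Gamma$ is binomial with mean $B/16$. The Chernoff bound gives $\Pr(\Gamma>B/8)\le e^{-B/48}$. $\square$

### C.4 Proof of Theorem 4.3

#### C.4.1 Hidden bursts

We draw a random instance. It has $J$ consecutive epochs, each made of $n\ge2$ slots of $\ell$ rounds. Independently in each epoch, one of the $Kn$ pairs (arm, slot) is chosen uniformly as the *burst*. Burst outcomes follow a law $\nu_1$. All other non-null outcomes, including those after the last epoch, follow a law $\nu_0$.

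Let $\delta\in(0,1]$ bound the total variation distance between $\nu_0$ and $\nu_1$. Fix an algorithm. Let $P_1$ and $P_0$ be its expected numbers of non-null pulls on and off bursts.

**Claim 4.** $P_1\le\varepsilon(P_0+P_1)$, where $\varepsilon=2(1+5\delta\ell)/(Kn)$.

*Proof.* Fix an epoch. Condition on the history before it and on the algorithm's random seed. Consider a *ghost run* in which this epoch has no burst. It is independent of the burst's location. Couple the two environments so that outcomes agree off the burst, and use independent maximal couplings in the rounds of the burst.

Let $Q=\lfloor Kn/(2\delta)\rfloor\ge Kn/(4\delta)$. Let $X$ be the ghost's number of pulls in the epoch, truncated at $Q$. Let $X_1$ count how many of these first $X$ pulls fall on the burst. Let $F$ be the event that the coupled outcomes differ at one of these pulls. Each pull is chosen before its outcome is drawn, so
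$$\mathbb EX_1=\frac{\mathbb EX}{Kn},\qquad\Pr(F)\le\frac{\delta\,\mathbb EX}{Kn},\qquad\Pr(X=Q)\le\frac{4\delta\,\mathbb EX}{Kn}.$$

Outside $F$, the real run makes the same first $X$ pulls. Its expected number of pulls in the epoch is therefore at least $\mathbb EX-Q\Pr(F)\ge\mathbb EX/2$.

Outside $F\cup\{X=Q\}$, the two runs agree throughout the epoch. The real run's expected number of burst pulls is therefore at most
$$\mathbb EX_1+\ell\big(\Pr(F)+\Pr(X=Q)\big)\le\frac{(1+5\delta\ell)\,\mathbb EX}{Kn}.$$
Compare the last two bounds and sum over the epochs. $\square$

#### C.4.2 The polynomial terms

Let $\nu_0$ have means $(\eta_{\min},\eta_{\max})$. For a target $\kappa\ge1$ we use two designs, in which $h$ denotes the mean reward of a burst.

**(a) Faint bursts**, for $\kappa\le\min\{\rho,\sigma/\eta_{\min}\}$. The burst means are $(h,\eta_{\max})$ with $h=\kappa\eta_{\min}$. Under both laws, rewards take values in $\{0,\sigma\}$ and consumption is deterministic. We may take $\delta=\kappa\eta_{\min}/\sigma$.

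**(b) Strong bursts**, for $\kappa\le\rho^2$. The burst means are $(h,\eta_{\min})$ with $h=\eta_{\max}$. If $\sigma\ge\eta_{\max}$, reward and consumption are independent and take values in $\{0,\sigma\}$ under both laws. Otherwise all outcomes are deterministic. In either case we may take $\delta=\min\{1,4\eta_{\max}/(\sigma+\eta_{\max})\}$.

**Claim 5.** In either design, if $2560\,\delta\kappa^2\le\rho^2\eta_{\min}Z$, then some instance has $G\ge(\kappa/2)\,\mathbb E[\mathrm{REW}]$.

*Proof.* Set
$$W=\frac{\kappa B}{\rho h},\qquad J=\min\Big\{\Big\lfloor\frac V{4h}\Big\rfloor,\lceil W\rceil\Big\},\qquad\ell=\Big\lceil\frac WJ\Big\rceil,\qquad n=\Big\lfloor\frac T{J\ell}\Big\rfloor.$$
We have $J\ge1$ and $W\le B/\eta_{\min}$, so $J\ell\le2W+1\le3B/\eta_{\min}$. Assumption 2.1 then gives $n\ge T/(2J\ell)\ge\rho^2/6$.

Each burst causes at most two jumps, each of size at most $2h$. So the drift is at most $4hJ\le V$. Placing total fluid mass $W$ on the bursts consumes at most $B$ in both designs. Hence every instance in the family has $G\ge hW=\kappa B/\rho$.

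We next check that
$$\varepsilon\le\eta_{\min}/(2h).\tag{8}$$
Note that $\eta_{\min}/h\ge1/\rho$. If $\ell=1$, then $\varepsilon\le12/n\le72/\rho^2\le1/(2\rho)$, as required.

If $\ell\ge2$, then $J<W$, so $J=\lfloor V/(4h)\rfloor\ge V/(8h)$. It follows that $\ell\le2W/J\le16hW/V$ and $n\ge T/(4W)$. Thus
$$\varepsilon\le\frac{12}{\rho^2}+\frac{640\,\delta hW^2}{KVT}=\frac{12}{\rho^2}+\frac{640\,\delta\kappa^2}{\rho^2hZ}\le\frac{\eta_{\min}}{4h}+\frac{\eta_{\min}}{4h}.$$
This proves (8).

By (8), $\varepsilon\le1/2$, so Claim 4 gives $P_1\le2\varepsilon P_0\le\eta_{\min}P_0/h$. The budget constraint gives $\eta_{\max}P_0\le B$. Averaged over the family, the expected reward is therefore
$$\eta_{\min}P_0+hP_1\le2\eta_{\min}P_0\le2B/\rho.$$
Some instance attains at most this average. $\square$

Design (b) meets the condition of Claim 5 with $\kappa=\min\{\rho^2,\Phi_2/102\}$. If $\Phi_3>\Phi_2$, then
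$$\Phi_3<\frac{\Phi_3^3}{\Phi_2^2}=\frac{\sigma\rho}{\sigma+\eta_{\max}}\le\min\{\rho,\sigma/\eta_{\min}\},$$
so design (a) is available and meets the condition with $\kappa=\Phi_3/14$. Whenever one of these values of $\kappa$ is below $1$, the conclusion of Claim 5 is trivial. Thus some instance forces a ratio of at least
$$\tfrac1{204}\min\{\rho^2,\max\{\Phi_3,\Phi_2\}\}.\tag{9}$$

#### C.4.3 The logarithmic term

Let $k=\lfloor\log_2\rho\rfloor$. Use deterministic, identical arms with consumption $\eta_{\max}$. Instance $i\in\{0,\dots,k\}$ begins with phases $j=0,\dots,i$. Phase $j$ has $\lceil B/\eta_{\max}\rceil$ rounds and reward $2^j\eta_{\min}$. All later rounds have reward $\eta_{\min}$. The phases fit in the horizon, the drift is at most $2\eta_{\max}$, and $G\ge2^iB/\rho$.

Let $b_j$ be the algorithm's expected consumption in phase $j$ of instance $k$, so that $\sum_jb_j\le B$. Instances $i$ and $k$ agree through phase $i$. The expected reward on instance $i$ is therefore at most $(B+\sum_{j\le i}2^jb_j)/\rho$.

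The $k+1$ fractions $\mathbb E[\mathrm{REW}]/G$ thus sum to at most
$$\sum_{i=0}^k2^{-i}+\sum_{j=0}^k\frac{b_j}B\sum_{i\ge j}2^{j-i}\le4.$$
So one instance forces a ratio of at least $(k+1)/4\ge\Lambda/4$, where we used $\rho\ge144$. The larger of this bound and (9) is at least $\Phi/208$, which proves Theorem 4.3. $\square$
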